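# Near-Sharp Degree Bounds for the Hierarchy of Polynomial Policies in Multistage Adaptive Optimization

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine, up to one logarithm, the worst-case degree at which the semidefinite hierarchy of Bertsimas, Iancu and Parrilo competes with arbitrary nonanticipative policies. We consider a linear system over $T$ periods, with linear constraints and convex piecewise affine costs. Its additive disturbances lie in compact, full-dimensional subsets of $\mathbb R^{n_w}$ given by linear or convex quadratic inequalities. For $0<\varepsilon\le1$, level $d=O(Tn_w\log(2n_w)/\sqrt\varepsilon)$ costs no more than the best policy does when every uncertainty set is enlarged by a fraction $\varepsilon$ of its width in each direction. The implied constant is absolute. In particular, the optimality gap is $O(d^{-2})$ whenever the problem has a finite value and remains feasible under some enlargement. For $T,n_w\ge2$ and small $\varepsilon$, degree $\Omega(Tn_w/\sqrt\varepsilon)$ is necessary in the worst case, even if the constraints are enforced exactly.**

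***Index Terms*—Constrained control, convergence rates, polynomial policies, robust optimization, semidefinite programming, sums-of-squares.**

## I. Introduction

Many sequential decision problems in control and operations are modeled by a linear system

$$x_{k+1}=A_kx_k+B_ku_k+D_kw_k,\qquad k=0,\dots,T-1, \tag{1}$$

with known initial state and unknown disturbances $w_k\in\mathcal W_k\subset\mathbb R^{n_w}$. The control $u_k$ may depend on past disturbances. It must satisfy linear constraints in every scenario, and is judged by its worst-case cost.

Optimal policies are hard to compute, so one usually searches a restricted class. Affine policies [2] are the standard choice. In two-stage problems they are optimal over a simplex, but can otherwise lose a factor that grows with the dimension [3]. Bertsimas, Iancu and Parrilo [1] proposed polynomial policies of degree $d$, with constraints enforced by sums of squares (SOS); see [4] for a stochastic version. Each degree gives a semidefinite program (SDP), whose value we denote by $J_d$. For uncertainty sets with nonempty interior given by convex quadratic inequalities, Theorem 1 of [1] states that

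$$J_{\rm AFF}\ge J_1\ge J_2\ge\cdots, \tag{2}$$

where $J_{\rm AFF}$ is the value under affine policies and affine cost bounds. This does not say how close $J_d$ comes to the optimum. Theorem 2 of [1] shows that multiaffine policies are optimal for scalar disturbances, but does not address their SOS certificates.

A general way to analyze such hierarchies is to approximate an optimizer by a polynomial and then apply an effective Positivstellensatz [6]. Optimal exponents for the second step were reported recently [7], [8]. However, the constants there depend on the polynomial or its degree, and on the constraints. Here the degree of the polynomial grows with the level.

Polynomial kernels give more explicit estimates on special domains. They yield inverse-quadratic rates for quantum states [9], spheres [10], and balls and simplices [11], using symmetry or explicit orthogonal polynomials. For arbitrary convex cones, a related extendibility hierarchy is known to converge [12], with error $O(k^{-1/2})$ at level $k$ [13]. Among these works, [10] and [13] are the closest to our main technical result. We know of no published rate for the hierarchy of [1] that is uniform over its uncertainty sets.

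Our contributions are as follows.

- Under the hypotheses of (2), we show that degree $O(Tn_w\log(2n_w)/\sqrt\varepsilon)$ matches every policy that is robust to an $\varepsilon$-enlargement of the uncertainty, for $0<\varepsilon\le1$. The bound applies to the SDP itself. It does not depend on the system matrices, the state and control dimensions, or the shape and description size of the uncertainty sets.
- For $T,n_w\ge2$ and small $\varepsilon$, we prove a worst-case lower bound of order $Tn_w/\sqrt\varepsilon$. Thus the dependence on $T$ and $\varepsilon$ is optimal, and the dependence on $n_w$ is optimal up to the logarithm.

Section II describes the problem. Section III states the upper bound and derives it from two results on certificates. Section IV gives the lower bound, and Section V concludes. The longer proofs are in the Appendix.

### Notation

We write $w_{[k]}=(w_0,\dots,w_{k-1})$ and $\mathcal W_{[k]}=\mathcal W_0\times\dots\times\mathcal W_{k-1}$. The letter $C$ denotes absolute constants that may change between occurrences. For a polynomial $q$ with complex coefficients in real variables, $|q|^2=(\operatorname{Re}q)^2+(\operatorname{Im}q)^2$.

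A convex body is a compact convex set with nonempty interior. For such a set $\Omega$, let $\mathcal Q^j_r(\Omega)$ consist of the finite sums of terms $\ell_1\cdots\ell_j\,q^2$, where $\deg q\le r$ and each $\ell_i$ is affine and nonnegative on $\Omega$. These cones increase with $j$ and $r$, and $\mathcal Q^i_r\,\mathcal Q^j_{r'}\subset\mathcal Q^{i+j}_{r+r'}$.

## II. Problem Description

A policy is a sequence of arbitrary maps $u_k(w_{[k]})$. It is feasible if, for every disturbance sequence, the trajectory (1) satisfies

$$E_x(k)x_k+E_u(k)u_k\le f_k,\qquad k=0,\dots,T,$$

with no control at time $T$. Its cost is the supremum of $\sum_{k=0}^Th_k(x_k,u_k)$, where each $h_k$ is a maximum of finitely many affine functions. We keep the hypotheses of Theorem 1 in [1].

*Assumption 1:* Each $\mathcal W_k=\{w:g_j(w)\ge0,\ j\in\mathcal J_k\}$ is a convex body, where $\mathcal J_k$ is finite and the $g_j$ are concave polynomials of degree at most two.

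At level $d\ge2$, the hierarchy minimizes $J$ over polynomial policies $u_k(w_{[k]})$ and polynomial cost bounds $\tilde h_k(w_{[k]})$ of degree at most $d$. It imposes the representation

$$\sigma_0+\sum_j\sigma_jg_j,\qquad \sigma_0,\sigma_j\text{ SOS},\qquad \deg\sigma_0,\ \deg(\sigma_jg_j)\le d \tag{3}$$

on every constraint slack, on the difference between $\tilde h_k$ and each affine piece of $h_k$, and on $J-\sum_k\tilde h_k$. Here the $g_j$ describe the relevant set $\mathcal W_{[k]}$. The infimum is $J_d$, with $J_d=+\infty$ in case of infeasibility. The slightly different convention for $\deg\sigma_0$ in [1] shifts our bounds by at most one level.

For a convex body $\mathcal W$, define

$$\mathcal W^\varepsilon=\mathcal W+\varepsilon(\mathcal W-\mathcal W).$$

This moves each supporting hyperplane outward by $\varepsilon$ times the width in its normal direction. If $\mathcal W$ is centrally symmetric, it is the dilation by $1+2\varepsilon$ about the center.

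Let $J^\star(\varepsilon)$ be the infimum of the cost over all feasible policies when each $\mathcal W_k$ is replaced by $\mathcal W_k^\varepsilon$. Thus $J^\star(0)$ is the true optimal value, and $J^\star(0)\le J_d$.

## III. Performance of the Hierarchy

### A. Main Result

**Theorem 1:** There is an absolute constant $C_0$ such that, under Assumption 1 and for $0<\varepsilon\le1$,

$$d\ge\frac{C_0\,T\,n_w\log(2n_w)}{\sqrt\varepsilon}\quad\Longrightarrow\quad J^\star(0)\le J_d\le J^\star(\varepsilon).$$

The proof is in Section III-D. It requires no regularity of optimal policies. With a feasibility margin, the theorem bounds the optimality gap.

**Corollary 1:** Suppose also that $J^\star(0)$ and $J^\star(\varepsilon_0)$ are finite for some $0<\varepsilon_0\le1$. Then, for $d\ge C_0Tn_w\log(2n_w)/\sqrt{\varepsilon_0}$, the SDP is feasible and

$$0\le J_d-J^\star(0)\le\left(\frac{C_0Tn_w\log(2n_w)}{d}\right)^2\frac{J^\star(\varepsilon_0)-J^\star(0)}{\varepsilon_0}.$$

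*Proof:* For $0\le a\le1$, we have $\mathcal W_k^{a\varepsilon_0}=(1-a)\mathcal W_k+a\mathcal W_k^{\varepsilon_0}$. Split each disturbance in this way, feed the two sequences to feasible policies for the respective problems, and average the controls with weights $1-a$ and $a$. This gives

$$J^\star(a\varepsilon_0)\le(1-a)J^\star(0)+aJ^\star(\varepsilon_0).$$

Apply Theorem 1 with $\varepsilon=a\varepsilon_0=(C_0Tn_w\log(2n_w)/d)^2$. ∎

### B. Certificates for a Single Period

We will write each disturbance as an average of finitely many points of the enlarged set, with polynomial weights whose nonnegativity is certified. These weights come from a statement about arbitrary cones.

**Theorem 2:** Let $\mathcal K\subset\mathbb R^m$, $m\ge2$, be a closed pointed convex cone with an interior point $\mathbf e$. Put $\Omega=\mathcal K\cap(\mathbf e-\mathcal K)$. For $0<\varepsilon\le1$, there is a polynomial identity with finitely many terms

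$$z+\varepsilon\mathbf e=\sum_ip_i(z)\,v_i,\qquad v_i\in\mathcal K,\quad p_i\in\mathcal Q_r^2(\Omega),\quad r\le\frac{Cm\log m}{\sqrt\varepsilon}.$$

*Proof:* See Appendices A–C. ∎

The proof starts from a separating functional and repeatedly reweights it by an SOS polynomial, as in the rounding method of Barak, Kothari and Steurer [14]. Each reweighting shrinks a reference vector in the cone, until the separation becomes impossible.

The weights are polynomial versions of Jordan's Fourier method for gradient estimation [15]; see [16] for low-bias variants. They are adapted to the cone through the classical $\ell$-position of a normed space [18], which is the source of the logarithm. To certify that they localize, we add independent Gaussian noise. The resulting identity (11) is an algebraic counterpart of Gaussian data fission [17].

### C. Certificates for Several Periods

Multiplying the weights of different periods preserves nonanticipativity. However, it creates products of constraints, which (3) does not allow. The next lemma removes these products exactly, at a cost linear in the number of factors.

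**Lemma 1:** Let $0<\delta\le1/4$, and let $t_1,\dots,t_k$ be affine functions with values in $[\delta,1]$ on a convex body $\Omega$. Then $t_1\cdots t_k\in\mathcal Q^1_r(\Omega)$ for some $r\le Ck/\sqrt\delta$.

*Proof:* See Appendix D. ∎

We also use two known facts.

*Observation 1:* Under Assumption 1, every member of $\mathcal Q_r^1(\mathcal W_{[k]})$ has the form (3) with $d=2r+2$.

This is the argument of [1, Theorem 1]. After zero polynomials are discarded, the $g_j$ satisfy Slater's condition. If $\ell$ is affine and nonnegative on $\mathcal W_{[k]}$, Lagrangian duality gives $\lambda_j\ge0$ such that $\ell-\sum_j\lambda_jg_j$ is a globally nonnegative quadratic, hence SOS. It remains to multiply by $q^2$.

*Observation 2:* Let $p$ be a univariate polynomial of degree at most $2r+1$ that is nonnegative on $[a,b]$. If $\ell$ is affine and $\ell(\Omega)\subset[a,b]$, then $p\circ\ell\in\mathcal Q_r^1(\Omega)$.

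Indeed, the Markov–Lukács theorem [20] gives $p(t)=(t-a)\sigma_1(t)+(b-t)\sigma_2(t)$, with $\sigma_1,\sigma_2$ SOS of degree at most $2r$.

### D. Constructing the Policy

We average the decisions of a given policy over finitely many scenarios. Such averaging underlies [1, Theorem 2] and the multipolar method of Ben-Ameur et al. [5]. Theorem 2 and Lemma 1 supply weights that the SDP can represent.

*Proof of Theorem 1:* Put $a=\varepsilon/3$. Fix one uncertainty set $\mathcal W$ and let $K=\mathcal W^a$. Then $K^a=\mathcal W^{2a+2a^2}\subset\mathcal W^\varepsilon$.

Let $\mathcal K\subset\mathbb R^{n_w+2}$ be the cone generated by $(v,1,0)$ and $(-v,0,1)$ for $v\in K$. It has a compact base, so it is closed and pointed. The point $\mathbf e=(0,1,1)$ is interior, because $0\in\operatorname{int}(K-K)$. Moreover, $(w,1,0)\in\Omega$ for $w\in K$.

Apply Theorem 2 with accuracy $a$, substitute $z=(w,1,0)$, and expand the vectors of $\mathcal K$ in generators. This gives

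$$(w,1+a,a)=\sum_ip_i(w)(v_i,1,0)+\sum_jp'_j(w)(-v'_j,0,1),$$

where $v_i,v'_j\in K$, $p_i,p'_j\in\mathcal Q_r^2(K)$ and $r\le Cn_w\log(2n_w)/\sqrt\varepsilon$. Give the point $(1+a)v_i-av'_j\in K^a$ the weight $p_ip'_j/(a(1+a))$. After relabeling, we obtain for each period $k$ points $v_{k,i}\in\mathcal W_k^\varepsilon$ and weights $\pi_{k,i}\in\mathcal Q^4_{2r}(\mathcal W_k^a)$ such that

$$\sum_i\pi_{k,i}(w)=1,\qquad\sum_i\pi_{k,i}(w)\,v_{k,i}=w. \tag{4}$$

For $I=(i_0,\dots,i_{k-1})$, put $\pi_I=\prod_{t<k}\pi_{t,i_t}(w_t)$. An affine function $\ell$ that is nonnegative on $\mathcal W_t^a$ satisfies

$$\min_{\mathcal W_t}\ell\ge\frac a{1+a}\max_{\mathcal W_t}\ell\ge\frac\varepsilon4\max_{\mathcal W_t}\ell .$$

Each term of $\pi_I$ is a square times $4k$ such functions. After rescaling them, Lemma 1 applies with $\delta=\varepsilon/4$. Hence $\pi_I\in\mathcal Q^1_{r'}(\mathcal W_{[k]})$ with $r'\le2Tr+CT/\sqrt\varepsilon$. By Observation 1, every $\pi_I$ has the form (3) if $C_0$ is large enough.

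Take any feasible policy for the enlarged problem, with finite cost $J$. If there is none, there is nothing to prove. Let $\bar x_k(I)$ and $\bar u_k(I)$ be its state and control after the disturbances $v_{0,i_0},\dots,v_{k-1,i_{k-1}}$. Define

$$u_k=\sum_I\pi_I\,\bar u_k(I),\qquad\tilde h_k=\sum_I\pi_I\,h_k(\bar x_k(I),\bar u_k(I)),$$

where $I$ ranges over sequences of length $k$. These are polynomials in $w_{[k]}$ of degree at most $d$. By (1), (4) and induction, $x_k=\sum_I\pi_I\bar x_k(I)$.

Each constraint slack is therefore a nonnegative combination of the $\pi_I$. So is the difference between $\tilde h_k$ and each affine piece of $h_k$. By (4), $J-\sum_k\tilde h_k$ is a nonnegative combination of the $\pi_I$ with $I$ of length $T$. Hence $J_d\le J$, and taking the infimum finishes the proof. ∎

## IV. Limits of Polynomial and Other Decision Rules

The next result applies to every linear parameterization of policies, regardless of how feasibility is checked.

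**Theorem 3:** Let $T,n_w\ge2$ and $0<\varepsilon<1/2$, and put $\nu=(T-1)(n_w-1)$. There is an instance, with every $\mathcal W_k$ a Euclidean unit ball, that has the following properties.

1. $1\le J^\star(0)\le1+\varepsilon$, and $J^\star(a)=(1+2a)J^\star(0)$ for all $a\ge0$. In particular, $J^\star(\varepsilon)<1+4\varepsilon$.
2. For every feasible policy of cost at most $1+4\varepsilon$, the components of $u_{T-1}$ span a function space of dimension at least $(24\sqrt\varepsilon)^{-\nu}$.
3. If such a policy is polynomial of degree at most $d$, then
$$d\ge\nu\left(\frac1{131\sqrt\varepsilon}-1\right).$$

*Proof:* See Appendix E. ∎

Let $d^\star(T,n_w,\varepsilon)$ be the least level at which $J_d\le J^\star(\varepsilon)$ for all instances satisfying Assumption 1. For $T,n_w\ge2$ and $0<\varepsilon\le10^{-5}$, Theorems 1 and 3 give

$$\frac{(T-1)(n_w-1)}{262\sqrt\varepsilon}\ \le\ d^\star(T,n_w,\varepsilon)\ \le\ \left\lceil\frac{C_0Tn_w\log(2n_w)}{\sqrt\varepsilon}\right\rceil .$$

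The state and control dimensions of the instance grow with the parameters. The restriction $n_w\ge2$ cannot be dropped, in view of [1, Theorem 2].

At the degree in Theorem 1, there are at most $(C\log(2n_w)/\sqrt\varepsilon)^{Tn_w}$ monomials. Part 2 thus limits what can be saved in the worst case by replacing monomials with other basis functions.

## V. Conclusion

Under the hypotheses of the monotonicity theorem in [1], and for $T,n_w\ge2$, the worst-case degree needed for a small enlargement $\varepsilon$ is of order $Tn_w/\sqrt\varepsilon$, up to a factor $\log(2n_w)$. Whether that factor is necessary remains open. Our constant $C_0$ is large, so the theorem does not explain the good performance of quadratic and cubic policies reported in [1].

## Appendix

### A. Two Analytic Lemmas

Let $G$ be a standard Gaussian vector in $\mathbb R^m$, $m\ge2$. We use the following result of Lewis, Figiel–Tomczak-Jaegermann and Pisier [18, Chs. 2–3]. Every $m$-dimensional normed space has linear coordinates in which

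$$\mathbb E\|G\|^2=1,\qquad\mathbb E\|G\|_*\le Cm\log m,\qquad\operatorname{tr}A\le m\,(\mathbb E\|AG\|^2)^{1/2}\ \text{ for all matrices }A. \tag{5}$$

Here $\|\cdot\|_*$ is the dual norm. We also use Gaussian concentration: an $L$-Lipschitz function of $G$ exceeds its mean by more than $Lt$ with probability at most $e^{-t^2/2}$.

**Lemma 2:** Let $s\ge1$ and $\tau=C_1s^2m\log m$, where $C_1\ge4$ is a suitable absolute constant. Every $m$-dimensional normed space has coordinates in which

$$\mathbb E\|G\|^2\le1,\qquad\mathbb P\big(\|G\|>1/(2s)\big)\le m^{-s},\qquad\mathbb P(\|G\|_*>\tau/4)\le m^{-s}.$$

*Proof:* Start from (5). Taking $A=hh^\top$ for a Euclidean unit vector $h$ gives $\|h\|\ge1/m$. Hence $\|\cdot\|_*$ is $m$-Lipschitz.

Next let $h$ be a Euclidean unit vector of largest norm $b$. Write $G=G'+gh$ with $G'\perp h$, and put $\phi(t)=\mathbb E\|G'+th\|^2$. Convexity and symmetry give $\phi(t)\ge\max\{\phi(0),b^2t^2\}$. Since $\mathbb E\phi(g)=1$, we have $\phi(0)\le1$. Taking $A=I-hh^\top$ in (5) gives $\phi(0)\ge1-2/m$. Therefore

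$$2/m\ge\mathbb E[\phi(g)-\phi(0)]\ge3\,\mathbb P(|g|\ge2/b),$$

so $b\le C/\sqrt{\log m}$.

By concentration, each of the events $\|G\|>C\sqrt s$ and $\|G\|_*>C\sqrt s\,m\log m$ has probability at most $m^{-s}$, for some $C\ge1$. Rescale the coordinates so that the norm is divided by $2Cs^{3/2}$ and the dual norm is multiplied by the same factor. ∎

**Lemma 3:** For $\tau\ge1$ and $0<\delta\le1$, there is a complex polynomial $F$ of degree at most $f=\lceil100\tau/\sqrt\delta\rceil$ such that, with $H=F+\mathrm iF'/\tau$,

$$|F|\le1\ \text{ and }\ |H|\le C\quad\text{on }[0,2/\delta],\qquad 1-|F|^2+|H|^2\le Ce^{-\tau}\quad\text{on }[0,2].$$

*Proof:* Define the even entire functions

$$\omega(u)=\sqrt{\tau/\pi}\int_{-3}^3e^{-\tau(u-v)^2}dv,\qquad g(u)=e^{\mathrm i\tau u^2}\omega(u).$$

On the real line, $0\le\omega\le1$ and $|\omega''|\le C\tau$. On $[0,\sqrt2]$, both $1-\omega$ and $|\omega''|$ are at most $Ce^{-\tau}$. Since $\omega'(0)=0$,

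$$\Big|\frac d{dt}\omega(\sqrt t)\Big|\le\frac12\max_{[0,\sqrt t]}|\omega''|.$$

Thus $g(\sqrt t)$ satisfies the required estimates, and it remains to approximate it by a polynomial.

For real $a,b$ with $|b|\le1$,

$$|g(a+\mathrm ib)|\le\exp\big(\tau[1+2|a|-(|a|-3)_+^2]\big).$$

The right side has integral at most $Ce^{8\tau}$ in $a$. Shifting the contour in the Fourier transform gives

$$g(\sqrt t)=\int\hat g(\lambda)\cos(\lambda\sqrt t)\,d\lambda,\qquad|\hat g(\lambda)|\le Ce^{8\tau-|\lambda|}.$$

The $t$-derivative of the cosine is at most $\lambda^2/2$ in absolute value. Discarding $|\lambda|>10\tau$ therefore changes the function and its derivative by at most $Ce^{-\tau}$.

For the remaining $\lambda$, replace the cosine by its Taylor polynomial of degree $f$ in $t$. On $[0,2/\delta]$, the remainder and its derivative are bounded by

$$\sum_{k>f}\frac{k\,(15\tau/\sqrt\delta)^{2k}}{(2k)!}\le e^{-f}\le e^{-100\tau}.$$

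We obtain a polynomial within $Ce^{-\tau}$ of $g(\sqrt t)$ in $C^1[0,2/\delta]$. Dividing it by $1+Ce^{-\tau}$ gives $F$. ∎

### B. The Reweighting Step

Fix $\mathcal K$, $\mathbf e$ and $\Omega$ as in Theorem 2, and write $\mathcal Q_r^j=\mathcal Q_r^j(\Omega)$. Let $\mathcal C_r^j$ consist of the finite sums of terms $p(z)v$, with $p\in\mathcal Q_r^j$ and $v\in\mathcal K$.

These cones are closed. Indeed, products of normalized factors form a compact generating set. Integration over $\Omega$ is strictly positive on that set, after pairing with an interior point of the dual cone $\mathcal K^*$ in the vector case. In particular, both kinds of cone contain the convergent integrals of their elements.

*Definition 1:* An $(r,\delta,\eta,\theta)$-*witness* consists of a linear functional $\Lambda$ on $\mathbb R^m$-valued polynomials in $z$ and a vector $y\in\delta\mathbf e+\mathcal K$. With

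$$M(p)=\Lambda(py),\qquad\Delta=\{\ell\in\mathcal K^*:\ell(y)\le1\},$$

we require the following.

- **(W1)** $\Lambda\ge0$ on $\mathcal C_r^2$, $M(1)=1$, and $\Lambda(z)\le-\theta$.
- **(W2)** $M((\ell(z)-1)\chi)\le\eta$ for every $\ell\in\Delta$ and every *test* $\chi$. A test is a polynomial with $\chi,1-\chi\in\mathcal Q_r^1$.

Informally, (W2) says that $\Lambda$ sees $y-z$ as belonging to $\mathcal K$, up to an error $\eta$.

**Lemma 4:** Let $\beta=2^{-14}$. There is an absolute constant $s_*$ for which the following holds. Let $s\ge s_*$, $0<\delta\le1$, $\eta=m^{-s}$ and $\theta>\eta^{1/8}$. Take $\tau$ and $f$ from Lemmas 2 and 3, and let $r\ge2f$. If an $(r,\delta,\eta,\theta)$-witness exists, then

$$\theta':=\frac{\theta-\eta^{1/8}}{\beta+4/s}\le1,$$

and an $(r-2f,\beta\delta,\eta^{1/8},\theta')$-witness exists.

*Proof:* Put $\kappa=1/s$. Each requirement on $s_*$ below is uniform in $m\ge2$.

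*Step 1: The local norm.* Define $\|h\|=\max_{\ell\in\Delta}|\ell(h)|$. Then $\|h\|\le c$ exactly when $cy\pm h\in\mathcal K$. The dual unit ball is $B_*=\operatorname{conv}(\Delta\cup-\Delta)$, which is contained in $\Delta-\Delta$. We use the coordinates of Lemma 2 for this norm. Every $\ell\in\Delta$ takes values in $[0,1/\delta]$ on $\Omega$.

Choose $\ell_1,\dots,\ell_m\in\Delta$ with maximal absolute determinant, and let $b_1,\dots,b_m$ be the dual basis. Then $z=\sum_i\ell_i(z)b_i$, and Cramer's rule gives $\|b_i\|\le1$. Let $\ell_0$ be the constant polynomial $1$. For every test $\chi$, (W1) and (W2) give

$$M(\ell_i\chi)\le M(\chi)+\eta,\qquad|\Lambda(z\chi)|\le\sum_{i=1}^mM(\ell_i\chi)\le m(M(\chi)+\eta). \tag{6}$$

Let $p$ be a univariate polynomial of degree at most $2f$, with $0\le p\le1$ on $[0,2/\delta]$ and $p\le C\eta$ on $[0,2]$. Write $p=(t-1)p+(2-t)p$. The second term is at most $2C\eta$ on $[0,2/\delta]$. So (W2) and Observation 2 give $M(p\circ\ell)\le C\eta$ for $\ell\in\Delta$. Since $e^{-\tau}\le\eta$, this applies to $1-|F|^2$ and to a constant multiple of $|H|^2$. Together with (6), it yields

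$$M(1-|F\circ\ell|^2)\le C\eta,\qquad M(\ell_i\,|H\circ\ell|^2)\le C\eta\qquad(\ell\in\Delta,\ 0\le i\le m). \tag{7}$$

*Step 2: Polynomial plane waves.* Choose Borel maps $a^0_\pm:B_*\to\Delta$ with $a_+^0(\xi)-a_-^0(\xi)=\xi$, for example the pair of least Euclidean norm. For $\|\xi\|_*\le\tau/2$, let $a_\pm=a_\pm(\xi)$ be the average of $a^0_\pm$ over $\xi/\tau+\frac12B_*$. Then $a_\pm\in\Delta$ and $\tau(a_+-a_-)=\xi$.

Two translates of $\frac12B_*$ at distance $t\le1$ overlap in a fraction at least $(1-t)^m\ge1-mt$ of their volume. Hence $\tau a_\pm$ is $2m$-Lipschitz in the dual norm.

Write $F_\pm=F(a_\pm(z))$ and $H_\pm=H(a_\pm(z))$. Define

$$\zeta(\xi)=\min\{1,(2-4\|\xi\|_*/\tau)_+\},\qquad\Phi_\xi(z)=\zeta(\xi)F_+\overline{F_-},$$

with $\Phi_\xi=0$ for $\|\xi\|_*\ge\tau/2$. This is a polynomial in $z$ of degree at most $2f$. Its coefficients are Lipschitz and compactly supported in $\xi$.

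For $1\le j\le m$, let $\partial_j$ denote differentiation in $\xi$ along $\ell_j$, and put $\dot a_\pm=\tau\partial_ja_\pm$. Almost everywhere, $\dot a_+-\dot a_-=\ell_j$ and $\|\dot a_\pm\|_*\le2m$. Therefore

$$\ell_j(z)\Phi_\xi+\mathrm i\,\partial_j\Phi_\xi=\sum_{i=0}^m\ell_i(z)\Theta_{ij}, \tag{8}$$

where

$$\Theta_{0j}=\mathrm i(\partial_j\zeta)F_+\overline{F_-},\qquad\Theta_{ij}=\zeta\big[\dot a_+(b_i)H_+\overline{F_-}-\dot a_-(b_i)F_+\overline{H_-}\big]\quad(i\ge1).$$

Let $\varphi(\xi)=(2/\pi)^{m/4}e^{-\|\xi\|_2^2}$, so that $\varphi^2$ is the density of $G/2$. Put $S=\int\varphi^2|\Phi_\xi|^2d\xi$. Observation 2 and the identity

$$1-|\Phi_\xi|^2=(1-\zeta^2)+\zeta^2(1-|F_+|^2)+\zeta^2|F_+|^2(1-|F_-|^2)$$

show that $1-S\in\mathcal Q^1_{2f}$. In particular, $S$ is a test. We claim that

$$M(1-S)\le C\eta,\qquad\int\varphi^2M(\ell_i|\Theta_{ij}|^2)\,d\xi\le Cm^2\eta. \tag{9}$$

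To see this, note that $M(p|F_\pm|^2)\le M(p)$ for $p\in\mathcal Q_f^1$, because $p(1-|F_\pm|^2)\in\mathcal Q_{2f}^2$. The functions $1-\zeta^2$ and $|\partial_j\zeta|$ are at most $1$, and they vanish outside a set of $\varphi^2$-measure at most $\eta$. The remaining terms are bounded by (7), using $|\dot a_\pm(b_i)|\le2m$ and the identity $2|p|^2+2|q|^2-|p-q|^2=|p+q|^2$.

*Step 3: Localizing weights.* For $U\in\mathbb R^m$, define the polynomial

$$\psi_U(z)=(2\pi)^{-m/2}\int\varphi(\xi)\Phi_\xi(z)e^{-\mathrm i\xi(U)}d\xi.$$

Define $\psi_{ij,U}$ in the same way, with $\Theta_{ij}$ in place of $\Phi_\xi$. Put

$$\rho_U=|\psi_U|^2,\qquad P_Y=\mathbb E\,\rho_{Y-G}\in\mathcal Q_{2f}^0.$$

Plancherel's theorem, applied to the coefficients, gives

$$\int P_Y\,dY=\int\rho_U\,dU=S,\qquad\int|\psi_{ij,U}|^2dU=\int\varphi^2|\Theta_{ij}|^2d\xi. \tag{10}$$

Since $\nabla\varphi=-2\xi\varphi$, integration by parts and (8) give

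$$(z-U)\psi_U-2\nabla_U\psi_U=\sum_{i=0}^m\sum_{j=1}^m\ell_i(z)\,\psi_{ij,U}\,b_j.$$

Multiply by $\overline{\psi_U}$ and take real parts. The left side becomes $(z-U)\rho_U-\nabla_U\rho_U$. Now set $U=Y-G$. Gaussian integration by parts gives $\mathbb E\nabla_U\rho_U=-\mathbb E[G\rho_U]$, and $z-Y=(z-U)-G$. Thus

$$(z-Y)P_Y=\mathbb E\Big[-2G\rho_U+\sum_{i,j}\ell_i\operatorname{Re}(\overline{\psi_U}\psi_{ij,U})\,b_j\Big]. \tag{11}$$

Define $R_Y\in\mathcal Q_{2f}^1$ by

$$R_Y=\mathbb E\Big[2\|G\|\mathbf 1_{\{\|G\|>\kappa/2\}}\rho_U+\frac12\sum_{i,j}\ell_i\big(\eta^{1/2}\rho_U+\eta^{-1/2}|\psi_{ij,U}|^2\big)\Big].$$

Each real part in (11) is the difference of the two SOS polynomials $\frac14|\eta^{1/4}\psi_U\pm\eta^{-1/4}\psi_{ij,U}|^2$. Their sum is $\frac12(\eta^{1/2}\rho_U+\eta^{-1/2}|\psi_{ij,U}|^2)$. Since $y\pm b_j$ and $\|G\|y\pm G$ lie in $\mathcal K$, it follows that

$$(\kappa P_Y+R_Y)\,y\pm(z-Y)P_Y\in\mathcal C_{2f}^1. \tag{12}$$

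By Lemma 2 and Cauchy–Schwarz, $\mathbb E[\|G\|\mathbf 1_{\{\|G\|>\kappa/2\}}]\le\eta^{1/2}$. By (6), $M(\ell_iS)\le2$. With (9) and (10), these give

$$\int M(R_Y)\,dY\le Cm^4\eta^{1/2}. \tag{13}$$

*Step 4: Discarding bad centers.* Put $p_Y=M(P_Y)\ge0$. Let $\mathcal G$ be the set of $Y$ such that

$$p_Y>0,\qquad M(R_Y)\le\eta^{1/4}p_Y,\qquad M(\ell_iP_Y)\le2p_Y\quad(1\le i\le m).$$

By (10), $\int_AP_Y\,dY$ is a test for every measurable set $A$. Applying (W2) with $A=\{Y:M(\ell_iP_Y)>2p_Y\}$ gives $\int_Ap_Y\,dY\le\eta$. By (13), the set where $M(R_Y)>\eta^{1/4}p_Y$ has $p_Y$-mass at most $Cm^4\eta^{1/4}$.

Together with (9), these bounds show that the test $\chi=1-\int_{\mathcal G}P_Y\,dY$ satisfies $M(\chi)\le Cm^4\eta^{1/4}$. For large $s_*$, (6) gives $|\Lambda(z\chi)|\le\eta^{1/8}$. Hence

$$-\int_{\mathcal G}\Lambda(zP_Y)\,dY\ge\theta-\eta^{1/8}>0. \tag{14}$$

*Step 5: The new witness.* For $Y\in\mathcal G$, put $\mu_Y=M(zP_Y)/p_Y$, where $M$ acts coordinatewise. Pairing with $\mathcal K^*$ shows that $\mu_Y\in\mathcal K$. Expanding in the basis $b_i$ gives $\|\mu_Y\|\le2m$. Applying $M$ coordinatewise to (12) gives $\|\mu_Y-Y\|\le\kappa+\eta^{1/4}\le2\kappa$ for large $s_*$. Thus the vector $y_Y=Y+(\beta+2\kappa)y$ satisfies

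$$y_Y-\beta y\in\mathcal K,\qquad\|y_Y\|\le2m+1. \tag{15}$$

Using (15), and applying $\Lambda$ to (12) with the plus sign, we obtain

$$0<\beta p_Y\le\Lambda(y_YP_Y)\le\Lambda(zP_Y)+(\beta+4\kappa)p_Y. \tag{16}$$

Integrate over $\mathcal G$, and use (14) and $\int p_Y\,dY\le1$. This shows that $\theta'\le1$ and that $\int_{\mathcal G}\Lambda(y_YP_Y)\,dY\le\beta+4\kappa$. Comparing the latter bound with (14), we find $Y\in\mathcal G$ such that

$$-\Lambda(zP_Y)\ge\theta'\,\Lambda(y_YP_Y).$$

For this $Y$, set

$$y'=y_Y,\qquad\Lambda'(\,\cdot\,)=\frac{\Lambda(P_Y\,\cdot\,)}{\Lambda(y'P_Y)}.$$

Then $y'\in\beta\delta\mathbf e+\mathcal K$, and (W1) holds with parameters $r-2f$ and $\theta'$.

To check (W2), let $\ell\in\mathcal K^*$ satisfy $\ell(y')\le1$. Then $\ell(y)\le1/\beta$ and $\ell(Y)+\kappa\ell(y)\le1$. Applying $\ell$ to (12) with the minus sign therefore gives

$$\beta^{-1}R_Y-(\ell(z)-1)P_Y\in\mathcal Q^1_{2f}.$$

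If $\chi,1-\chi\in\mathcal Q^1_{r-2f}$, positivity on $\mathcal C_r^2$ and (15) imply

$$\Lambda\big(y'P_Y(\ell(z)-1)\chi\big)\le\beta^{-1}\Lambda(y'R_Y\chi)\le\beta^{-1}\Lambda(y'R_Y)\le\beta^{-1}(2m+1)\eta^{1/4}p_Y.$$

Divide by $\Lambda(y'P_Y)\ge\beta p_Y$. The result is at most $\beta^{-2}(2m+1)\eta^{1/4}$, which is at most $\eta^{1/8}$ for large $s_*$. ∎

### C. Proof of Theorem 2

Let $L\ge1$ be the least integer with $4\beta^L\le\varepsilon$. Then $128^L=\beta^{-L/2}\le256/\sqrt\varepsilon$. For $0\le j\le L$, set

$$s_j=s_*8^{L-j},\qquad\eta_j=m^{-s_j},\qquad\delta_j=\beta^j,$$

so that $\eta_{j+1}=\eta_j^{1/8}$. Let $f_j$ be the corresponding degree in Lemma 4, and put $r=2\sum_{j<L}f_j$. Then

$$r\le Cs_*^2\,m\log m\sum_{j<L}64^{L-j}128^j\le\frac{Cs_*^2\,m\log m}{\sqrt\varepsilon}.$$

Suppose that $z+\varepsilon\mathbf e\notin\mathcal C_r^2$. Separation gives a functional $\Lambda$, nonnegative on $\mathcal C_r^2$, with $\Lambda(z)+\varepsilon\Lambda(\mathbf e)<0$. Extend it arbitrarily to higher degrees.

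We may assume that $\Lambda(\mathbf e)>0$. Otherwise, add a small multiple of evaluation at $0$ paired with a nonzero element of $\mathcal K^*$. Normalize so that $\Lambda(\mathbf e)=1$. Then $(\Lambda,\mathbf e)$ is an $(r,1,\eta_0,\varepsilon)$-witness. Condition (W2) holds because $1-\ell(z)\ge0$ on $\Omega$ for $\ell\in\Delta$.

Define $\theta_0=\varepsilon$ and $\theta_{j+1}=(\theta_j-\eta_{j+1})/(\beta+4/s_j)$. The numbers $t_j=\beta^{j-L}\theta_j$ satisfy

$$t_0\ge4,\qquad t_{j+1}=\frac{t_j-\beta^{j-L}\eta_{j+1}}{1+4/(\beta s_j)}.$$

We may take the absolute constant $s_*$ so large that

$$\sum_{i\ge1}\beta^{-i}2^{-s_*8^{i-1}}<1,\qquad\prod_{i\ge1}\Big(1+\frac4{\beta s_*8^i}\Big)\le2.$$

Then $t_j>t_0/2-1\ge1$ for all $j\le L$. In particular, $\theta_j>\beta^{L-j}>\eta_{j+1}$ for $j<L$. Lemma 4 can thus be applied $L$ times, and the last application gives $\theta_L\le1$. This contradicts $\theta_L=t_L>1$. ∎

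### D. Proof of Lemma 1

The proof truncates a product of power series by total degree, a device used by Sherstov for noise-robust polynomials [19].

Let $q$ be the least odd integer with $q\ge2/\sqrt\delta$, and let $\mathsf T_q$ be the Chebyshev polynomial. Define

$$u(t)=\mathsf T_q\Big(\frac{1+\delta-2t}{1-\delta}\Big)\Big/\,\mathsf T_q\Big(\frac{1+\delta}{1-\delta}\Big).$$

The denominator is at least $1+2q^2\delta>8$. So $u(0)=1$, $u\le1$ on $[0,\infty)$, and $|u|\le1/8$ on $[\delta,1]$. Convexity on $(-\infty,\delta]$ gives $u(t)\ge1+7|t|/(8\delta)$ for $t\le0$. Consequently,

$$\sigma=t(1-u),\qquad\sigma^-=\delta u^2,\qquad\sigma^+=t+\delta u^2$$

are nonnegative on $\mathbb R$, hence SOS. Also, $\sigma^++\sigma^-\le2\sigma$ on $[\delta,1]$.

Write $p\succeq p'$ if $p-p'\in\mathcal Q^1_r(\Omega)$ with $r\le Ckq$. Put $\Pi=\prod_it_i$ and $\Sigma=\prod_i\sigma(t_i)$. Expanding $t_i=\sigma^+(t_i)-\sigma^-(t_i)$ shows that $\Pi+\prod_i(\sigma^++\sigma^-)(t_i)$ is SOS. Replace the factors of the last product by $2\sigma(t_i)$ one at a time, using Observation 2. This gives

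$$\Pi\succeq-2^k\Sigma. \tag{17}$$

For a power series $g=\sum_\alpha g_\alpha z^\alpha$ in $k$ variables, define the submultiplicative norm $[g]=\sum_\alpha|g_\alpha|8^{-|\alpha|}$. Every real polynomial $g$ of degree at most $Ck$ satisfies

$$g(u(t_1),\dots,u(t_k))\succeq-[g]. \tag{18}$$

Indeed, for a monomial $\mu$ in the quantities $8u(t_i)$, telescoping and Observation 2 give $1-\mu^2\succeq0$. Then $2(1\pm\mu)=(1\pm\mu)^2+1-\mu^2\succeq0$.

Let $V(z)=\prod_i(1-z_i)$. On the polydisc $|z_i|\le1/2$, we have $(2/3)^k\le|V^{-1}|\le2^k$. So $V^{-1}-2^{-k}$ has a holomorphic square root $\phi$ there, with real Taylor coefficients and $|\phi|\le2^k$.

Let $R$ and $\phi_N$ be the Taylor polynomials of total degree $N$ of $V^{-1}$ and $\phi$. Cauchy's estimates bound the coefficients of both series by $2^{k+|\alpha|}$. Hence their norms are at most $C^k$, and

$$[V^{-1}-R],\ [\phi-\phi_N]\ \le\ 2^k\sum_{|\alpha|>N}4^{-|\alpha|}\ \le\ 4^k2^{-N}.$$

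Put $Z=1-RV=V(V^{-1}-R)$. Since $V^{-1}=\phi^2+2^{-k}$, we get

$$\big[R(1+Z)-2^kZ^2-\phi_N^2-2^{-k}\big]\le C^k2^{-N}\le2^{-k}$$

when $N$ is a sufficiently large absolute multiple of $k$.

Substitute $z_i=u(t_i)$. By (18), $R(1+Z)-2^kZ^2\succeq0$. Finally, $\Sigma=\Pi V$ is SOS, so (17) yields

$$\Pi=\Sigma R(1+Z)+\Pi Z^2\succeq\Sigma\big(R(1+Z)-2^kZ^2\big)\succeq0.\qquad∎$$

### E. Proof of Theorem 3

We combine Carathéodory's theorem with the classical covering argument for approximating a ball by polytopes. Put $k=T-1$ and $q=n_w-1$, so that $\nu=kq$.

Choose a finite subset $V$ of the unit sphere such that $(1+\varepsilon)\operatorname{conv}V$ contains the unit ball. Let the state record the disturbances, so that $x_{T-1}=w:=(w_0,\dots,w_{T-2})$. The only relevant control is $u_{T-1}=(z_v)_{v\in V^k}$. Its constraints are

$$z_v\ge0,\qquad\sum_vz_vv=x_{T-1},$$

and its cost is $\sum_vz_v$. Since $\operatorname{conv}(V^k)=(\operatorname{conv}V)^k$, we have $1\le J^\star(0)\le1+\varepsilon$. Homogeneity gives the rest of part 1.

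Let $\mathcal M$ be the product of the $k$ unit spheres. Consider a feasible policy of cost at most $1+4\varepsilon$ whose components, restricted to $\mathcal M$, span a space of dimension $D$. The functions $w\mapsto z_v(w)(1,v)$ lie in a space of dimension $D(1+kn_w)\le3^\nu D$. By the conic Carathéodory theorem, there are a set $V'\subset V^k$ with $|V'|\le3^\nu D$ and constants $c_v\ge0$ such that, on $\mathcal M$,

$$\sum_{v\in V'}c_vz_v(w)\,v=w,\qquad\sum_{v\in V'}c_vz_v(w)\le1+4\varepsilon.$$

Take the inner product with $w$. For each $w\in\mathcal M$, some $v\in V'$ has $v^\top w\ge k/(1+4\varepsilon)$, and hence $\|v-w\|_2^2\le8\varepsilon k$.

Let $w$ be uniform on $\mathcal M$. Surface area is monotone under inclusion of convex bodies, so $\mathbb P(\|w_j-v_j\|_2\le t)\le t^q$ for each block $j$. For $a=8\varepsilon$, this gives

$$\mathbb E\exp(-q\|w_j-v_j\|_2^2/a)\le(a/q)^{q/2}\,\Gamma(q/2+1)\le a^{q/2}.$$

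By independence and Markov's inequality, $\mathbb P(\|w-v\|_2^2\le ak)\le(e\sqrt a)^\nu$. These events, for $v\in V'$, cover $\mathcal M$. Thus

$$1\le D\,(3e\sqrt{8\varepsilon})^\nu\le D\,(24\sqrt\varepsilon)^\nu,$$

which proves part 2.

On $\mathcal M$, a polynomial can be reduced to degree at most one in the last coordinate of each block, without raising its total degree. For policies of degree at most $d$, this gives

$$D\le2^k\binom{d+\nu}{\nu}\le\big(2e(1+d/\nu)\big)^\nu.$$

Part 3 follows because $48e<131$. ∎
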